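\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\p}{\mathbf p}
\newcommand{\eps}{\varepsilon}

\title[Exact parameter regions for the Kearns--Saul inequality]{Exact parameter regions for the Kearns--Saul inequality for Poisson-binomial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the sum of two independent centred Bernoulli variables, Schlemm proved a Kearns--Saul inequality on the implicitly defined set $C$ of parameters for which the normalised log-Laplace transform is unimodal. He asked whether $C$ is convex, and for which parameters the inequality holds. We answer both questions for parameters in the open unit square. The set $C$ is convex, and the inequality holds precisely on a strictly larger convex set, which is given by an elementary formula. We also characterise the parameter intervals that guarantee unimodality for every number of summands, and we prove a closed-form bound for any number of summands on intervals whose endpoints satisfy the two-summand inequality. For three or more summands the unimodality region is not convex.
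\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\p=(p_1,\dots,p_n)\in(0,1)^n$, and put $q_i=1-p_i$. We call $b_i=\log(q_i/p_i)$ the log-odds of $p_i$. Let $X$ be a sum of $n$ independent random variables, the $i$th of which equals $q_i$ with probability $p_i$ and $-p_i$ with probability $q_i$. The parameters $0$ and $1$ give constant summands and are excluded throughout. We study the real-analytic functions
\[
K(t)=\log\E e^{tX},\qquad g_{\p}(t)=K(t)/t^2=g_{p_1}(t)+\dots+g_{p_n}(t).
\]
The maximum of $g_\p$ is the best constant in a sub-Gaussian bound for $X$. We call $g_\p$ \emph{unimodal} if its derivative is positive to the left of some point and negative to the right of it.

For $n=1$ the Kearns--Saul inequality \cite{KS} states that $g_{p_1}\le(q_1-p_1)/(4b_1)$; see \cite{BK,BM} for proofs. Schlemm \cite[Theorem 1.1]{S} showed that
\begin{equation}\label{one}
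g_{p_1}'(t)\ \text{ has the sign of }\ 2b_1-t
\end{equation}
(see also \cite[Proposition 4.1]{AMN}). For $n=2$ he found the critical point $t^*=b_1+b_2$, at which $g_{p_1,p_2}$ takes the value
\[
\Lambda(p_1,p_2)=\frac{1-p_1-p_2}{\log[q_1q_2/(p_1p_2)]}\qquad(=p_1p_2\text{ if }p_1+p_2=1).
\]
Let $C\subset(0,1)^2$ be the set on which $g_{p_1,p_2}$ is unimodal, and let $C'\supset C$ be the set on which
\begin{equation}\label{KS2}
\E e^{tX}\le\exp\bigl[\Lambda(p_1,p_2)\,t^2\bigr]\qquad\text{for all }t\in\R.
\end{equation}
The main theorem of \cite{S} describes $C$ through an implicitly defined boundary curve. Problem~1 of that paper is to prove that $C$ is convex. Problem~2 is to determine $C'$, which was conjectured to be larger than $C$. The case $n\ge3$ was left open.

The closest later work that we know of is by Atouani, Marchal and Arbel \cite{AMA}, who treat distributions on three equally spaced points. In our setting, their Theorem~3.2 gives \eqref{KS2} when $|b_1-b_2|\le2\log(2+\sqrt3)$. For the remaining parameters, their Theorem~3.5 expresses the best constant through the larger of $\Lambda$ and a second candidate defined by a transcendental equation, without deciding which is larger.

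We solve both problems by means of one family of curves. The affine coordinates
\[
\mu=1-p_1-p_2,\qquad \nu=p_1-p_2
\]
map $(0,1)^2$ onto $\{|\mu|+|\nu|<1\}$. For $|\theta|<1$ let
\[
M_\theta(s)=\theta+\coth s-\theta\coth(\theta s),\qquad s\in\R,
\]
with the values at $s=0$ and $\theta=0$ defined by continuity. We will see that $M_\theta'>0$, so that $M_\theta$ maps $\R$ onto $J_\theta=(\theta+|\theta|-1,\ \theta-|\theta|+1)$. Define $\gamma_\theta$ on $[-1,1]$ by
\[
\gamma_\theta\bigl(M_\theta(s)\bigr)=e^{-\theta s}\sqrt{M_\theta'(s)},\qquad\qquad \gamma_\theta(\mu)=1-|\mu|\quad\text{for }\mu\notin J_\theta .
\]
The curve with $\theta=0$ appears in \cite{S} as the boundary of an outer approximation to $C$.

\begin{theorem}\label{thmC}
The function $\gamma_*=\inf_{|\theta|<1/2}\gamma_\theta$ is positive and strictly concave on $(-1,1)$, and
\[
\{|\nu|<\gamma_*(\mu)\}\subset C\subset\{|\nu|\le\gamma_*(\mu)\}.
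\]
In particular, $C$ is convex.
\end{theorem}

\begin{theorem}\label{thmKS}
Let $p_1,p_2\in(0,1)$. If $p_1+p_2\ne1$, then \eqref{KS2} holds if and only if
\begin{equation}\label{test}
(1-p_1-p_2)\log\frac{q_1q_2}{p_1p_2}\le-8\log\bigl(\sqrt{p_1q_2}+\sqrt{p_2q_1}\bigr).
\end{equation}
If $p_1+p_2=1$, it holds if and only if $p_1p_2\ge1/6$. The set $C'$ is convex and equals $\{|\mu|<1,\ |\nu|\le\gamma_{\mu/2}(\mu)\}$. Moreover, $\gamma_*(\mu)<\gamma_{\mu/2}(\mu)$ for $0<|\mu|<1$, so $C'$ is strictly larger than $C$.
\end{theorem}

The case $p_1+p_2=1$ is known \cite[Theorem 3.1]{AMA}. On a logarithmic scale the gain over $C$ is large: for $2<\lambda<3$ and small $p$, the point $(p,p^\lambda)$ lies in $C'\setminus C$ (see the end of Section~\ref{secn}). The convexity of $C'$ yields an inequality for any number of summands.

\begin{corollary}\label{cor}
Let $0<r\le r'<1$. The inequality
\begin{equation}\label{KSn}
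\E e^{tX}\le\exp\Bigl[\frac{t^2}2\sum_{i=1}^n\Lambda(p_i,p_{\pi(i)})\Bigr],\qquad t\in\R,
\end{equation}
holds for all $n$, all $\p\in[r,r']^n$ and all permutations $\pi$ if and only if $(r,r')\in C'$. In that case the constant is optimal whenever $b_i+b_{\pi(i)}$ does not depend on $i$. It is strictly smaller than the sum of the $n$ Kearns--Saul constants whenever $p_{\pi(i)}\ne p_i$ for some $i$.
\end{corollary}

\begin{proof}
Necessity is the case $n=2$. The set $C'$ is convex and symmetric, and it contains the diagonal by \eqref{one}. Hence $(r,r')\in C'$ implies $[r,r']^2\subset C'$. Now apply \eqref{KS2} to each term of $2g_\p=\sum_ig_{p_i,p_{\pi(i)}}$. The $i$th term attains its bound at $t=b_i+b_{\pi(i)}$, which gives the optimality. Finally, if $p_i\ne p_j$, then \eqref{one} shows that $\Lambda(p_i,p_j)=g_{p_i}(b_i+b_j)+g_{p_j}(b_i+b_j)<\max g_{p_i}+\max g_{p_j}$.
\end{proof}

Unimodality can also be decided uniformly in $n$. Call an interval $[\alpha,\beta]$ \emph{admissible} if $g_\p$ is unimodal for every $n$ and every $\p$ whose log-odds all lie in $[\alpha,\beta]$. For such $\p$, the best sub-Gaussian constant is the value of $g_\p$ at its only critical point. Write $G_b=g_{1/(1+e^b)}$.

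\begin{theorem}\label{thmn}
Let $\alpha<\beta$ be real numbers.
\begin{enumerate}
\item[i)] The interval $[\alpha,\beta]$ is admissible if and only if $W=G_\alpha'G_\beta''-G_\alpha''G_\beta'$ is non-negative on $(2\alpha,2\beta)$.
\item[ii)] It is admissible if $\beta-\alpha\le2\log(2+\sqrt3)$, and this constant cannot be increased.
\item[iii)] It is admissible if $0<\alpha<\beta\le2\alpha$. For fixed $\lambda>0$ and all sufficiently large $\alpha$, the interval $[\alpha,2\alpha+\lambda]$ is admissible if $\lambda<2$, and is not admissible if $\lambda>2$.
\end{enumerate}
\end{theorem}

The convexity in Theorem~\ref{thmC}, on the other hand, does not extend beyond two summands.

\begin{proposition}\label{propn}
For $n\ge3$, the set $C_n=\{\p\in(0,1)^n: g_\p\text{ is unimodal}\}$ is not convex.
\end{proposition}

Theorem~\ref{thmn} concerns whole intervals of parameters, and we do not determine $C_n$ itself for $n\ge3$. We also leave the following question open.

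\begin{problem}
Is the set of pairs $(p_1,p_2)$ whose log-odds span an admissible interval convex?
\end{problem}

\section{Proof of the convexity of the unimodality region}\label{secC}

In this section and the next, $n=2$ and $g=g_{p_1,p_2}$. Put
\[
m=\frac{b_1+b_2}2,\qquad c=\cosh\frac{b_1-b_2}2,\qquad \Phi(x)=\log(\cosh x+c).
\]
The variable $X$ takes the values $\mu-1,\mu,\mu+1$ with probabilities proportional to $e^m,2c,e^{-m}$. Therefore
\begin{equation}\label{K}
K(t)=\Phi(t-m)-\Phi(m)+\mu t,\qquad \mu=\frac{\sinh m}{\cosh m+c}=\Phi'(m),\qquad \nu^2=\frac{c^2-1}{(\cosh m+c)^2}.
\end{equation}

We begin with the shape of the curves $\gamma_\theta$. For $s\neq0$ write
\[
S=\frac{\sinh\theta s}{\theta},\qquad \rho=\frac S{\sinh s}\in(0,1),\qquad U=\coth s-\frac{S'}S=M_\theta(s)-\theta,
\]
where $S=s$ if $\theta=0$. Then $\rho'=-U\rho$ and $M_\theta'=U'=(1-\rho^2)/S^2>0$. Also $M_\theta'(0)=(1-\theta^2)/3>0$.

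\begin{lemma}\label{curves}
If $|\theta|<1/2$, then $\gamma_\theta$ is concave on $[-1,1]$, and on $J_\theta$ it is strictly concave and smaller than $1-|\mu|$. If $1/2\le|\theta|<1$, then $\gamma_\theta(\mu)\ge1-|\mu|$.
\end{lemma}

\begin{proof}
Since $\gamma_{-\theta}(-\mu)=\gamma_\theta(\mu)$, we may assume $\theta\ge0$, so that $J_\theta=(2\theta-1,1)$. Put $N=(1-\rho^2)^{-1/2}$. Then
\[
N'=-U\rho^2N^3,\qquad M_\theta'=(SN)^{-2},\qquad \gamma_\theta(M_\theta(s))=\frac{e^{-\theta s}}{|S|N}.
\]
The slope $\sigma(s)=\gamma_\theta'(M_\theta(s))$ is smooth on $\R$. Using $S'\pm\theta S=e^{\pm\theta s}$, we find for $s\ne0$ that
\begin{equation}\label{slope}
\sigma=-\operatorname{sgn}(s)\bigl(N+e^{-\theta s}SN'\bigr),\qquad \sigma'=-\frac{e^{-\theta s}}{|S|}\,(S^2N')'.
\end{equation}
Subtracting $(S'/S)'+(S'/S)^2=\theta^2$ from $(\coth s)'+\coth^2s=1$ gives $U'+2US'/S+U^2=1-\theta^2$. Together with $N'/N=-U(N^2-1)$, this yields
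\[
(S^2N')'=-S^2\rho^2N^3\Bigl[U'+2U\frac{S'}S+U^2-3U^2N^2\Bigr]=S^2\rho^2N^5\,\mathcal E,
\]
where $\mathcal E=3U^2-(1-\theta^2)(1-\rho^2)$. The function $\mathcal E$ is even, vanishes at $0$, and satisfies
\[
\mathcal E'=\frac{2U\rho^2}{S^4}\Bigl[3(\sinh^2s-S^2)-(1-\theta^2)S^4\Bigr].
\]
By the identities $2\sinh^2x=\cosh2x-1$ and $8\sinh^4x=\cosh4x-4\cosh2x+3$, the last bracket equals
\begin{multline*}
\sum_{j\ge2}\frac{(2s)^{2j}}{(2j)!}\Bigl[\frac32(1-\theta^{2j-2})-(1-\theta^2)\theta^{2j-4}\,\frac{4^{j-1}-1}2\Bigr]\\
=\frac32(1-\theta^2)\sum_{j\ge3}\frac{(2s)^{2j}}{(2j)!}\sum_{i=1}^{j-2}\theta^{2(j-2-i)}\bigl(1-(2\theta)^{2i}\bigr).
\end{multline*}
This has the sign of $1-2\theta$. As $U>0$ for $s>0$, so does $\mathcal E(s)$ for all $s\ne0$. By \eqref{slope}, $\gamma_\theta$ is strictly concave on $J_\theta$ if $\theta<1/2$, and convex on $J_\theta$ if $\theta\ge1/2$.

It remains to examine the endpoints. We have $|S|\le|s|e^{\theta|s|}$, and $\rho=O(|s|e^{(\theta-1)|s|})$ as $|s|\to\infty$. As $s\to+\infty$, the curve thus tends to $(1,0)$, and $\sigma\to-1$ by \eqref{slope}. For $\theta\ge1/2$, convexity now gives $\gamma_\theta(\mu)\ge1-\mu=1-|\mu|$ on $J_\theta$.

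Let $\theta<1/2$ and $s\to-\infty$. The curve tends to $(2\theta-1,2\theta)$, and $\sigma\to1$ because $e^{-\theta s}SN'=O(|s|^3e^{(4\theta-2)|s|})$. The tangents at the two endpoints are therefore the lines $1+\mu$ and $1-\mu$. So $\gamma_\theta<1-|\mu|$ on $J_\theta$, and the continuation by $1+\mu$ to the left of $J_\theta$ is concave.
\end{proof}

The next lemma shows that these curves govern the sign of $g'$.

\begin{lemma}\label{sign}
Fix $\mu\in(-1,1)$. For each $s\in\R$ there is a unique $\theta(s)\in(-1,1)$ with $M_{\theta(s)}(s)=\mu$, and it depends continuously on $s$. The derivative $g'(2s)$ has the sign of
\[
(m-s)\bigl(\gamma_{\theta(s)}(\mu)-|\nu|\bigr).
\]
\end{lemma}

\begin{proof}
The function $h(z)=z\coth z-z=2z/(e^{2z}-1)$ is strictly decreasing, and $sM_\theta(s)=s\coth s-h(\theta s)$. Hence $M_\theta(s)$ increases strictly from $-1$ to $1$ as $\theta$ does. This also holds at $s=0$, where $M_\theta(0)=\theta$. The first claim follows, since $M_\theta(s)$ is jointly continuous.

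Let $s\ne0$ and $\theta=\theta(s)$. Then $\coth s-\mu=h(\theta s)/s=e^{-\theta s}/S$, and so
\begin{equation}\label{gam}
\gamma_\theta(\mu)^2=(\coth s-\mu)^2(1-\rho^2)=(\coth s-\mu)^2-\frac{e^{-2\theta s}}{\sinh^2s}.
\end{equation}
Put $w_i=\cosh s-(1-2p_i)\sinh s$, and define $z$ by $w_1w_2=e^{-2z}$. We have $K(2s)=\sum_i[\log w_i+(1-2p_i)s]$. Comparison with \eqref{K} gives
\begin{equation}\label{z}
e^{-2z}=\sinh^2s\,\bigl[(\coth s-\mu)^2-\nu^2\bigr]=\frac{\cosh(2s-m)+c}{\cosh m+c}.
\end{equation}
In particular, $z$ has the sign of $s(m-s)$.

Next, $\partial_sw_i=w_i\coth s-1/\sinh s$ and $1-2p_i=\coth s-w_i/\sinh s$. At $t=2s$ we therefore obtain
\[
t^3g'(t)=tK'(t)-2K(t)=\sum_{i=1}^2\Bigl[\frac s{\sinh s}\Bigl(w_i-\frac1{w_i}\Bigr)-2\log w_i\Bigr]=2(e^{2z}-1)\bigl(h(z)-h(\theta s)\bigr),
\]
where the last step uses $s(w_1+w_2)/\sinh s=2h(\theta s)$. The final factor has the sign of $e^{-2z}-e^{-2\theta s}$, and \eqref{gam} and \eqref{z} give
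\begin{equation}\label{key}
e^{-2z}-e^{-2\theta s}=\sinh^2s\,\bigl(\gamma_\theta(\mu)^2-\nu^2\bigr).
\end{equation}
This proves the claim for $s\ne0$.

For $s=0$ we have $\theta(0)=\mu$ and $\gamma_\mu(\mu)^2=(1-\mu^2)/3$, whereas
\[
g'(0)=\tfrac16\sum_ip_iq_i(q_i-p_i)=\tfrac1{12}\,\mu(1-\mu^2-3\nu^2).
\]
Since $\mu$ and $m$ have the same sign, the claim holds here too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Fix $\mu\in(-1,1)$. The values of $\theta(s)$ are exactly the $\theta$ with $\mu\in J_\theta$, and these satisfy $|\theta|<(1+|\mu|)/2$. By \eqref{gam}, the continuous positive function $s\mapsto\gamma_{\theta(s)}(\mu)$ therefore tends to $1\mp\mu$ as $s\to\pm\infty$. It takes the value $\gamma_0(\mu)<1-|\mu|$, so it attains its minimum. By Lemma~\ref{curves}, the minimum equals $\gamma_*(\mu)$ and is attained at some $\theta$ with $|\theta|<1/2$ and $\mu\in J_\theta$.

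For this $\theta$, the tangent to $\gamma_\theta$ at $\mu$ lies strictly above $\gamma_\theta$, and hence above $\gamma_*$, at all other points. Thus $\gamma_*$ has a strictly supporting line at every point of $(-1,1)$, and is strictly concave.

By Lemma~\ref{sign}, $g'(2m)=0$. Hence $g$ is unimodal if and only if $|\nu|<\gamma_{\theta(s)}(\mu)$ for all $s\ne m$. This condition holds if $|\nu|<\gamma_*(\mu)$. If $|\nu|>\gamma_*(\mu)$, it fails on an open set of $s$. The two inclusions follow.

Finally, by strict concavity, the open segment between two distinct points of $C$ lies in $\{|\nu|<\gamma_*(\mu)\}$. So $C$ is convex.
\end{proof}

\section{Proof of the characterisation of the inequality}

We first show that it suffices to test \eqref{KS2} at one point. The argument rests on the fact that $\Phi'$ is either concave, or first convex and then concave, on $(0,\infty)$. Ellis, Otto and Touchette \cite{EOT} used this fact to analyse the phase transitions of the mean-field Blume--Emery--Griffiths model, and the same third derivative is studied in \cite{S,AMA}.

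\begin{proposition}\label{onepoint}
If $m\ne0$, then \eqref{KS2} holds if and only if it holds at $t=m$, and this is equivalent to \eqref{test}. If $m=0$, then \eqref{KS2} holds if and only if $p_1p_2\ge1/6$.
\end{proposition}

\begin{proof}
Replacing $X$ by $-X$ if necessary, assume $m\ge0$. Put $x=t-m$. As $\mu=2m\Lambda$, formula \eqref{K} gives
\[
\Lambda t^2-K(t)=R(x),\qquad R(x)=\Lambda(x^2-m^2)-\Phi(x)+\Phi(m).
\]
The function $R$ is even and tends to $+\infty$. It satisfies $R(m)=R'(m)=R'(0)=0$ and
\[
R'''(x)=\frac{\sinh x\,(c\cosh x+2-c^2)}{(\cosh x+c)^3}.
\]

Let $m>0$. The function $R'''$ has at most one positive zero, counted with multiplicity. By Rolle's theorem, $R'$ has at most two. Suppose that $R(0)\ge0$ but $R$ has a negative minimum, attained at $x_1>0$. Then $x_1$ and $m$ are the positive zeros of $R'$, and both are simple. Since $R\to+\infty$, the signs of $R'$ on $(0,\infty)$ are $+,-,+$. So $x_1$ is the larger zero and $R$ increases strictly on $[0,m]$. This gives $0=R(m)>R(0)\ge0$, a contradiction.

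Hence $R\ge0$ if and only if $R(0)\ge0$. This is \eqref{test}, because
\[
R(0)=-\frac{m\mu}2-\log\frac{1+c}{\cosh m+c},\qquad \frac{1+c}{\cosh m+c}=\bigl(\sqrt{p_1q_2}+\sqrt{p_2q_1}\bigr)^2.
\]

If $m=0$, then $\Lambda=p_1p_2=1/(2+2c)$ and $R(0)=R'(0)=R''(0)=0$. For $c\le2$ we have $R'''>0$ on $(0,\infty)$. For $c>2$ we have $R'''<0$ just to the right of $0$. So $R\ge0$ if and only if $c\le2$, that is, $p_1p_2\ge1/6$.
\end{proof}

We now locate the boundary of $C'$. Fix $\mu\in(0,1)$ and put $k=m/2$. From \eqref{K},
\begin{equation}\label{nuk}
\frac{1+c}{\cosh m+c}=1-\mu\tanh k,\qquad \nu^2=1+\mu^2-2\mu\coth2k=(1-\mu\tanh k)(1-\mu\coth k).
\end{equation}
As $|\nu|$ increases from $0$ to $1-\mu$, the value of $k$ increases from $\operatorname{artanh}\mu$ to $\infty$. Moreover $R(0)=F(k)$, where
\[
F(k)=-k\mu-\log(1-\mu\tanh k),\qquad F'(k)=\frac{\mu\tanh k\,(\mu-\tanh k)}{1-\mu\tanh k}.
\]
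Since $F(0)=0$ and $F(\infty)=-\infty$, the function $F$ has exactly one positive zero. This zero is simple and exceeds $\operatorname{artanh}\mu$.

From now on $k=k(\mu)$ denotes this zero, and $\eta(\mu)\in(0,1-\mu)$ denotes the corresponding value of $|\nu|$. For $0<\mu<1$ we have shown that \eqref{KS2} holds if and only if $|\nu|\le\eta(\mu)$.

\begin{proposition}\label{eta}
The function $\eta$ is strictly concave on $(0,1)$, with $\eta(0+)=1/\sqrt3$ and $\eta'(0+)=0$.
\end{proposition}

\begin{proof}
We parametrise the boundary by $a=\mu\tanh k$. With $\tau=-\log(1-a)$, the equation $F(k)=0$ becomes
\begin{equation}\label{bdry}
k\coth k=\tau/a .
\end{equation}
Thus $a$ determines $k$ and $\mu=a\coth k$. The map $\mu\mapsto a$ is continuous and injective, and $\mu^2<a<\mu$. So it is an increasing bijection of $(0,1)$. Define
\[
Y=(1-a)\cosh^2k-1,\qquad Z=1-\frac{(1-a)\tau}a=\sum_{j\ge1}\frac{a^j}{j(j+1)},\qquad \eps=\frac{2Z}a-1,\qquad v=\frac ZY .
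\]
By \eqref{nuk}, $\eta^2=(1-a)Y/\sinh^2k$, so $Y>0$ and $v>0$. Note also that $\tanh^2k=(a+Y)/(1+Y)$.

\emph{Step 1: the curvature.} A dot denotes $d/da$. Direct differentiation gives
\begin{equation}\label{Zdot}
\frac{d}{da}\frac\tau a=\frac Z{a(1-a)},\qquad (1-a)\dot Z=\frac{1-\eps}2,\qquad a(1-a)\dot\eps=2(Z-\eps).
\end{equation}
The power series $\eps=a/3+a^2/6+\cdots$ has positive coefficients, so the last identity shows that $Z>\eps>0$.

By \eqref{bdry}, $k\coth k/\cosh^2k=(1-Z)/(1+Y)$. The $k$-derivative of $k\coth k$ is therefore $\coth k\cdot(Y+Z)/(1+Y)$, and differentiating \eqref{bdry} gives
\[
\dot k\coth k=\frac{v(1+Y)}{a(1-a)(1+v)}.
\]
Now take logarithmic derivatives of $1+Y$, $\mu$ and $\eta^2$, and use $2vY=a(1+\eps)$. We obtain
\[
\frac{\dot Y}{1+Y}=\frac{v+\eps}{(1-a)(1+v)},\qquad \frac{\dot\mu}\mu=\frac1{a(1+v)},\qquad \frac{2\dot\eta}\eta=-\frac{1+2Y-v}{(1-a)(1+v)Y}.
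\]
Since $\eta/\mu=\frac{1-a}a\sqrt{Y/(1+Y)}$, it follows that
\[
\eta'(\mu)=-\Sigma,\qquad \Sigma=\frac{1+2Y-v}{2\sqrt{Y(1+Y)}}.
\]
From $v=Z/Y$ we get
\begin{equation}\label{vdot}
(1-a)Y\dot v=\frac{1-\eps}2-\frac{(v+Z)(v+\eps)}{1+v}.
\end{equation}
Substituting $\dot v$ and $\dot Y$ into
\[
2\sqrt{Y(1+Y)}\;\dot\Sigma=-\dot v+\frac{v+2Z-1}{2Y(1+Y)}\,\dot Y
\]
gives
\begin{equation}\label{curv}
4(1-a)(1+v)Y\sqrt{Y(1+Y)}\;\dot\Sigma=4(v+Z)(v+\eps)-(1+v)^2 .
\end{equation}

\emph{Step 2: small $a$.} With $T=\tanh k$, equation \eqref{bdry} reads $T^2/3+T^4/5+\cdots=a/2+a^2/3+\cdots$. Hence
\[
T^2=\tfrac32a-\tfrac7{20}a^2+O(a^3),\qquad Y=\frac{T^2-a}{1-T^2}=\tfrac12a+\tfrac25a^2+O(a^3),\qquad v=1-\tfrac7{15}a+O(a^2).
\]
Consequently $\eta^2\to1/3$ and $\Sigma\to0$ as $a\to0$. Also $v+2\eps=1+a/5+O(a^2)$.

\emph{Step 3: $v+2\eps>1$ on $(0,1)$.} This holds for small $a$ by Step~2. Suppose that there is a first point at which $v+2\eps=1$. There $v+\eps=(1+v)/2$, so \eqref{Zdot} and \eqref{vdot} give
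\[
(1-a)(\dot v+2\dot\eps)=(Z-\eps)\Bigl(\frac4a-\frac1{2Y}\Bigr).
\]
At this point $v<1$, whence $Y>Z>a/2$. The right side is thus positive, which is impossible at a first such point.

Step~3 gives $v+Z>v+\eps>(1+v)/2$. So $\dot\Sigma>0$ by \eqref{curv}, and $\eta'$ is strictly decreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmKS}]
The criterion is Proposition~\ref{onepoint}. For $\mu=0$ it says that $|\nu|\le1/\sqrt3$, and $C'$ is invariant under $(\mu,\nu)\mapsto(-\mu,-\nu)$. Extend $\eta$ to an even continuous function on $(-1,1)$. Then $C'=\{|\nu|\le\eta(\mu)\}$. By Proposition~\ref{eta} the extension is concave, so $C'$ is convex.

We have $\eta(0)=\gamma_0(0)$. By symmetry, it remains to treat $0<\mu<1$. Take $|\nu|=\eta(\mu)$. The equation $F(k)=0$ can be written as $\coth k-\mu=h(k\mu/2)/k$, which means that $\theta(k)=\mu/2$. At $s=k$, formulas \eqref{z} and \eqref{nuk} give $e^{-2z}=1-\mu\tanh k=e^{-k\mu}$. The left side of \eqref{key} therefore vanishes, and $\eta(\mu)=\gamma_{\mu/2}(\mu)$.

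Moreover, $R(0)=0$ means that $g(m)=g(2m)$. As $g$ is analytic and not constant, $g'$ is negative somewhere in $(m,2m)$. By Lemma~\ref{sign}, $\eta(\mu)>\gamma_{\theta(s)}(\mu)\ge\gamma_*(\mu)$ for some $s$.
\end{proof}

\section{Proofs for an arbitrary number of summands}\label{secn}

We have $(t^2G_b(t))''=\kappa(t-b)$, where $\kappa$ is the logistic density. In terms of $T=\tanh(x/2)$,
\[
\kappa(x)=\tfrac14(1-T^2),\qquad \kappa'=-T\kappa,\qquad \kappa''=\tfrac12(3T^2-1)\kappa .
\]
We count zeros with multiplicity, in the manner of the theory of total positivity \cite{Ka}. For a real-analytic function $G$ and a constant $y$, Rolle's theorem applied to $t^2(G-y)$ gives the following fact:
\begin{equation}\label{rolle}
\text{if $G-y$ has at least three real zeros, then so does $(t^2G)''-2y$.}
\end{equation}

\begin{lemma}\label{rot}
We have $G_b''(2b)<0$ for all $b$. For each $t$, the function $Q(b)=G_b''(t)/G_b'(t)$ is strictly increasing on $(-\infty,t/2)$ and on $(t/2,\infty)$.
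\end{lemma}

\begin{proof}
We claim that $D=G_b'\,\partial_bG_b''-G_b''\,\partial_bG_b'$ vanishes nowhere in the $(b,t)$-plane. Otherwise, some nontrivial combination $G=\xi_1G_b+\xi_2\partial_bG_b$ satisfies $G'(t_0)=G''(t_0)=0$. Apply \eqref{rolle} with $y=G(t_0)$, and substitute $T=\tanh((t-b)/2)$. We find that the non-zero polynomial
\[
(1-T^2)(\xi_1+\xi_2T)-8y
\]
has three zeros in $(-1,1)$. It is then a cubic with opposite signs at $T=\pm1$. But its values at these two points are equal, a contradiction.

At $t=2b$, \eqref{one} gives $G_b'=0$, $G_b''\le0$ and $\partial_bG_b'\ge0$. Since $D\ne0$, we get $G_b''(2b)<0$ and $D>0$ there. By continuity $D>0$ everywhere, and $Q'=D/(G_b')^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmn}]
i) On $I=(2\alpha,2\beta)$ we have $G_\alpha'<0<G_\beta'$. Put $W_b=G_b'G_\beta''-G_b''G_\beta'$, so that $W_\alpha=W$ and
\[
(G_b'/G_\beta')'=-W_b/(G_\beta')^2 .
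\]

Suppose that $W\ge0$ on $I$, and fix $t\in I$. For $b\ne t/2$ we have $W_b=G_b'G_\beta'\,(Q(\beta)-Q(b))$. In particular $Q(\alpha)\ge Q(\beta)$. Lemma~\ref{rot} now shows that $W_b(t)\ge0$ for all $b\in[\alpha,\beta]$:
\begin{itemize}
\item if $b<t/2$, then $G_b'<0$ and $Q(b)\ge Q(\alpha)\ge Q(\beta)$;
\item if $b>t/2$, then $G_b'>0$ and $Q(b)\le Q(\beta)$;
\item if $b=t/2$, then $W_b=-G_b''G_\beta'>0$.
\end{itemize}
For $b<\beta$, the ratio $G_b'/G_\beta'$ is analytic and not constant on $(-\infty,2\beta)$. So for $b\in[\alpha,\beta)$ it is strictly decreasing on $I$.

Let the log-odds of $\p$ lie in $[\alpha,\beta]$. If they are all equal, then $g_\p$ is unimodal by \eqref{one}. Otherwise $g_\p'$ is positive on $(-\infty,2\alpha]$ and negative on $[2\beta,\infty)$, and $g_\p'/G_\beta'$ is strictly decreasing on $I$. Thus $g_\p$ is unimodal.

Conversely, suppose that $W<0$ somewhere in $I$. Then $G_\alpha'/G_\beta'$ is negative and strictly increasing on a subinterval of $I$. At an interior point of it, the ratio equals $-j/l$ for some positive integers $j,l$. The function $lG_\alpha+jG_\beta$ is of the form $g_\p$ and has a local minimum at that point. So $[\alpha,\beta]$ is not admissible.

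ii) Put $L=2\log(2+\sqrt3)$, so that $\tanh(L/4)=1/\sqrt3$. Assume first that $\beta-\alpha<L$, and let the log-odds of $\p$ lie in $[\alpha,\beta]$. Let $t$ be a zero of $K'''$, and put $\kappa_i=\kappa(t-b_i)$ and $T_i=\tanh((t-b_i)/2)$. Then $\sum\kappa_iT_i=0$. Hence $\min T_i=-\tanh x$ and $\max T_i=\tanh x'$, where $x,x'\ge0$ and $x+x'<L/2$. Expanding $\sum\kappa_i(T_i+\tanh x)(\tanh x'-T_i)\ge0$, as in \cite{BD}, gives
\[
\frac{\sum\kappa_iT_i^2}{\sum\kappa_i}\le\tanh x\tanh x'\le\tanh^2\frac{x+x'}2<\frac13 .
\]
Thus $K^{(4)}(t)<0$ at every zero of $K'''$. So $K'''$ has at most one zero, and this zero is simple. By Rolle's theorem and \eqref{rolle}, $g_\p-y$ has at most two zeros for every $y$.

The function $g_\p$ is positive and tends to $0$ at $\pm\infty$, so it has a global maximum at some $t_0$. Another critical point $t_1$ would be a multiple zero of $g_\p-g_\p(t_1)$, and there would be a further zero at or beyond $t_0$. This is impossible, so $g_\p$ is unimodal. The case $\beta-\alpha=L$ follows from i) and the continuity of $W$ in $\alpha$ and $\beta$.

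If $\beta>L/2$, the pair with log-odds $\pm\beta$ has $\mu=0$ and $|\nu|=\tanh(\beta/2)>1/\sqrt3$. It lies outside $C'$, and hence outside $C$. So $L$ cannot be increased.

iii) Following \cite{S}, we work with
\begin{equation}\label{f}
f_b(t)=t^3G_b'(t)=\frac t{1+e^{b-t}}+\frac t{1+e^b}-2\log\frac{1+e^{t-b}}{1+e^{-b}}.
\end{equation}
We have $f_b(0)=f_b'(0)=0$ and $f_b''(t)=t\kappa'(t-b)$. For $b>0$, the function $f_b$ is thus strictly convex on $[0,b]$ and strictly concave on $[b,\infty)$. In particular $f_b(b)$ and $f_b'(b)$ are positive. As $b\to\infty$,
\begin{equation}\label{fbb}
f_b(b)=b/2+O(1),\qquad f_b'(b)=b/4+O(1).
\end{equation}

We show that $[\alpha,\beta]$ is admissible whenever $\alpha>0$ and
\begin{equation}\label{suff}
\beta-2\alpha\le f_\beta(\beta)/f_\beta'(\beta).
\end{equation}
For $b\in\{\alpha,\beta\}$ put $H_b(t)=f_b(t)-(t-2\alpha)f_b'(t)$. Since $H_b'=-(t-2\alpha)f_b''$, the minimum of $H_b$ on $[2\alpha,\infty)$ is attained at $\max(b,2\alpha)$. We have $H_b(2\alpha)=f_b(2\alpha)\ge0$, and $H_\beta(\beta)\ge0$ by \eqref{suff}. So $H_\alpha$ and $H_\beta$ are non-negative on $I$, where $f_\alpha<0<f_\beta$. Therefore
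\[
(t-2\alpha)\,t^6\,W=(t-2\alpha)(f_\alpha f_\beta'-f_\alpha'f_\beta)=H_\alpha f_\beta-f_\alpha H_\beta\ge0\qquad\text{on }I,
\]
and i) applies.

Condition \eqref{suff} holds if $\beta\le2\alpha$. By \eqref{fbb}, it also holds if $\beta=2\alpha+\lambda$ with $\lambda<2$ and $\alpha$ large.

Now let $\beta=2\alpha+\lambda$ with $\lambda>2$, so that $\beta\in I$. As $\alpha\to\infty$, \eqref{f} gives $f_\alpha(\beta)\to-\lambda$ and $f_\alpha'(\beta)\to-1$. By \eqref{fbb},
\[
\beta^6W(\beta)=(2-\lambda)\beta/4+o(\beta),
\]
which is eventually negative. By i), the interval is not admissible.
\end{proof}

For the last proof we note a consequence of \eqref{f}. If $u,y>0$ are fixed and $b=y\ell+O(1)$ as $\ell\to\infty$, then
\begin{equation}\label{trop}
\frac{f_b(u\ell)}\ell\longrightarrow\begin{cases}0,&u<y,\\ 2y-u,&u>y.\end{cases}
\end{equation}

\begin{proof}[Proof of Proposition \ref{propn}]
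Put $x=2+1/n$. Let $\p$ have log-odds $(\ell,2\ell,\dots,2\ell,x\ell)$ with $\ell$ large, and put $f=t^3g_\p'$. By \eqref{one}, $g_\p'>0$ on $(-\infty,2\ell]$. On $[2\ell,x\ell]$ we bound the three kinds of summand of $f$.
\begin{itemize}
\item By \eqref{f}, $f_\ell(t)=2\ell-t+o(1)\ge-\ell/3+o(1)$, uniformly in $t$.
\item The function $f_{2\ell}$ is concave on $[2\ell,4\ell]$, with endpoint values $\ell+O(1)$ and $0$. So $f_{2\ell}(t)\ge\ell/2+O(1)$.
\item By \eqref{one}, $f_{x\ell}(t)>0$.
\end{itemize}
Hence $f>0$ on this interval. On $[x\ell,\infty)$ the function $f$ is strictly concave and eventually negative, so it has exactly one zero there. Thus $\p\in C_n$.

The set $C_n$ is invariant under permutations of the coordinates. Let $\bar\p$ be the average of $\p$ over all permutations of the first $n-1$ coordinates. Its first $n-1$ log-odds are $\ell+O(1)$, and its last one is $x\ell$. By \eqref{trop}, the quantity $(u\ell)^3g_{\bar\p}'(u\ell)/\ell$ tends to $(n-1)(2-u)<0$ if $2<u<x$. If $u>x$, it tends to $2(n-1)+2x-nu$, which is positive for $u$ close to $x$. So for large $\ell$ the derivative $g_{\bar\p}'$ is negative at one point and positive at a later one. Hence $\bar\p\notin C_n$.
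\end{proof}

We finish with the example mentioned after Theorem~\ref{thmKS}. Let $(p_1,p_2)=(p,p^\lambda)$ with $2<\lambda<3$, and let $\ell=\log(1/p)\to\infty$. The two sides of \eqref{test} are asymptotic to $(1+\lambda)\ell$ and $4\ell$, so the point eventually lies in $C'$. For fixed $u\in(2,\lambda)$, \eqref{trop} shows that $g_{p_1,p_2}'(u\ell)$ is eventually negative, although $u\ell<t^*$. So the point eventually lies outside $C$.

\begin{thebibliography}{9}

\bibitem{AMN} J. Arbel, O. Marchal and H. D. Nguyen, \emph{On strict sub-Gaussianity, optimal proxy variance and symmetry for bounded random variables}, ESAIM Probab. Stat. \textbf{24} (2020), 39--55.

\bibitem{AMA} S. Atouani, O. Marchal and J. Arbel, \emph{Optimal sub-Gaussian variance proxy for 3-mass distributions}, arXiv:2510.06132 (2025).

\bibitem{BK} D. Berend and A. Kontorovich, \emph{On the concentration of the missing mass}, Electron. Commun. Probab. \textbf{18} (2013), no. 3.

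\bibitem{BD} R. Bhatia and C. Davis, \emph{A better bound on the variance}, Amer. Math. Monthly \textbf{107} (2000), 353--357.

\bibitem{BM} V. V. Buldygin and K. K. Moskvichova, \emph{The sub-Gaussian norm of a binary random variable}, Theory Probab. Math. Statist. \textbf{86} (2013), 33--49.

\bibitem{EOT} R. S. Ellis, P. T. Otto and H. Touchette, \emph{Analysis of phase transitions in the mean-field Blume--Emery--Griffiths model}, Ann. Appl. Probab. \textbf{15} (2005), 2203--2254.

\bibitem{Ka} S. Karlin, \emph{Total Positivity}, Vol. I, Stanford University Press, 1968.

\bibitem{KS} M. Kearns and L. Saul, \emph{Large deviation methods for approximate probabilistic inference}, Proc. 14th Conference on Uncertainty in Artificial Intelligence (1998), 311--319.

\bibitem{S} E. Schlemm, \emph{The Kearns--Saul inequality for Bernoulli and Poisson-binomial distributions}, J. Theoret. Probab. \textbf{29} (2016), 48--62; numbering as in arXiv:1405.4496.

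\end{thebibliography}

\end{document}
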